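\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rc}{\mathrm{rc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Sampling Rates for Matrix Completion with Fixed and Sample-Dependent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cui and Liu proposed to complete an $n\times n$ matrix of rank $r$ by minimizing the nuclear norm minus the correlation with a prior matrix. Unless the prior is almost exact, their guarantee asks for order $(1+\rho^2)nr\log^2 n$ entries, where $\rho$ measures the error of the prior. We prove that $O(nr(\rho^2+\log n))$ entries suffice, and that this rate is optimal for the program in the worst case, for every $\rho>0$. We also prove that one sample of $O((1+\rho^2)nr\log n)$ entries works for all priors at once, so the prior may be computed from the data or chosen by an adversary. This second guarantee needs only bounds on the row and column norms of the prior, and its rate cannot be improved in general. Both results rest on a new null space property of entrywise sampling, which also yields stability under adversarial noise.
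\end{abstract}

\section{Introduction}

A low-rank matrix can often be reconstructed from a small random set of its entries. In recommendation, clustering and sensor localization, one usually also has a guess about the matrix, taken from features or from an earlier reconstruction. Zhang, Cui and Liu \cite{zcl} use such a guess $\Phi$ through the convex program
\begin{equation}\label{prog}
\min_{X\in\R^{n\times n}}\ f(X)=\norm{X}_*-\lambda\ip{\Phi}{X}
\quad\text{s.t.}\quad X_{ij}=X^\star_{ij},\ (i,j)\in\Omega .
\end{equation}
Here $X^\star=U\Sigma V^T$ has rank $r$, and $\Omega$ contains each position independently with probability $p_{ij}$. Let $\mu_i,\nu_j$ be the leverage scores of $X^\star$. Their main theorem gives exact recovery with high probability if $\alpha_2<15/16$ and
\begin{equation}\label{old}
p_{ij}\gtrsim \max\Big\{\log\frac{\alpha_1^2n}{r\log n},1\Big\}\cdot
\max\{(2\xi_1+\xi_2)^2,1\}\cdot\frac{(\mu_i+\nu_j)r\log n}{n}.
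\end{equation}
The numbers $\alpha_1,\xi_1,\xi_2$ are the Frobenius norm, a weighted entrywise norm and a weighted row--column norm of the tangent part of $\lambda\Phi-UV^T$. The number $\alpha_2$ is the spectral norm of its normal part.

This guarantee has three limitations. It has a single logarithm only when $\alpha_1^2\lesssim r\log n/n$. The error of the prior multiplies the logarithms. Finally, the prior must be chosen independently of $\Omega$, which excludes any prior estimated from the same entries.

We address all three. Write the sampling rule as $p_{ij}\ge\min\{1,L(u_i+v_j)\}$, where $u_i\ge\mu_ir/n$ and $v_j\ge\nu_jr/n$. Let $\rho$ be the error of the prior from Definition~\ref{def:prior}. In the setting of \cite{zcl} one can take $\rho\le16\max\{\xi_1,\xi_2\}$.
\begin{itemize}
\item \textbf{All priors at once.} If $L\gtrsim(1+\rho^2)\log n$, a single sample works for every prior with error $\rho$. The parameters $\alpha_1$ and $\xi_1$ play no role, and no bound on $\alpha_2$ is required.
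\item \textbf{A fixed prior.} For a fixed prior with the entrywise control used in \cite{zcl}, $L\gtrsim\rho^2+\log n$ suffices.
\item \textbf{Optimality.} The second rate is necessary for every $\rho>0$. The first is necessary when $\rho$ is bounded and when $r\rho^2$ is at least a fixed power of $n$.
\end{itemize}
Table~\ref{tab} compares these rates with earlier ones.

\begin{table}[h]
\caption{Sufficient sampling levels $L$, up to constants. The coherence is denoted by $\mu$.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Prior & Sampling & Level $L$ & Reference\\
\midrule
None & Leveraged & $\log^2n$ & \cite{chen}\\
None & Uniform & $\log n\,\log(2\mu r)$ & \cite{ding}\\
None & Uniform & $\log n$ & \cite{hariri,yan}\\
Fixed, $\alpha_2<15/16$ & Leveraged & $(1+\rho^2)\log n\cdot\max\{1,\log(\alpha_1^2n/(r\log n))\}$ & \cite{zcl}\\
All priors at once & Both & $(1+\rho^2)\log n$ & Theorem~\ref{thm:all}\\
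Fixed & Both & $\rho^2+\log n$ & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

For $\lambda=0$, program \eqref{prog} is the nuclear norm method of Cand\`es and Recht \cite{cr}. Cand\`es and Tao \cite{ct} showed that order $\mu rn\log n$ uniform samples are necessary at coherence $\mu$. Using the golfing scheme of Gross \cite{gross}, Chen et al.\ \cite{chen} proved that $L\gtrsim\log^2n$ suffices for the additive rule above. For uniform sampling, Ding and Chen \cite{ding} replaced one logarithm by $\log(2\mu r)$. Hariri \cite{hariri} and Yan et al.\ \cite{yan} recently removed it. Hariri \cite{hariri2} extended the optimal rate to a product rule built from leverage scores, and left the additive rule open. These proofs construct a dual certificate for the one matrix $UV^T$, and they do not treat priors.

Prior subspaces have also been used through weighted nuclear norms \cite{eyw,lopez} and through inductive matrix completion \cite{yangma}. Those estimators differ from \eqref{prog}. Linear terms computed from the observations appear in truncated nuclear norm methods \cite{hu} and in rank correction \cite{miao}. They are one reason to want a guarantee that is uniform in $\Phi$.

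Our proofs use several earlier ideas. We count level sets of short approximations, as Haviv and Regev \cite{hr} do for Fourier matrices. Letting one convex potential pay for greedy corrections at all scales is the idea of Burstein, Iosevich and Krause \cite{bik}. Embedding a matrix in a positive semidefinite one and using a regularizer that is strongly convex in single entries comes from online matrix prediction \cite{hks,christiano}. The trace of the square root is used as a regularizer in \cite{alo}. Our contribution is an encoding that adapts to unknown and unequal row and column sizes, together with the null space property that follows from it. For fixed priors we also adapt the batch representation and the choice of moments of Yan et al.\ \cite{yan}.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:case} treats subspace priors, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

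\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$ and $C,C_0,C_1,\dots$ are absolute constants. The value of $C$ may change between occurrences. We write $X_i$ for row $i$ of $X$, $X^j$ for column $j$, and $\norm{X}$ for the spectral norm. The indicator of $(i,j)\in\Omega$ is $\delta_{ij}$, and $\mathcal R^{1/2}(X)$ is the matrix with entries $\delta_{ij}X_{ij}/\sqrt{p_{ij}}$.

\subsection{Convex Geometry}

Let $U\Sigma V^T$ be the thin SVD of the deterministic matrix $X^\star$. Put $P_U=UU^T$ and $P_V=VV^T$. The projections onto the tangent space $\T$ and its orthogonal complement are
\[
\PT X=P_UX+XP_V-P_UXP_V,\qquad X^\perp=(I-P_U)X(I-P_V).
\]
The subgradients of the nuclear norm at $X^\star$ are the matrices $UV^T+W$ with $W\in\T^\perp$ and $\norm W\le1$ \cite{watson}. Hence its derivative at $X^\star$ in direction $H$ is $\ip{UV^T}{H}+\norm{H^\perp}_*$, and
\begin{equation}\label{subg}
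\norm{X}_*\ge\ip{UV^T}{X}+\norm{X^\perp}_*\qquad\text{for all }X.
\end{equation}

\subsection{Three Definitions}

The leverage scores are $\mu_i=(n/r)\norm{U_i}_2^2$ and $\nu_j=(n/r)\norm{V_j}_2^2$. The largest of them is the coherence $\mu$.

\begin{definition}[Weights and level]
Weights are deterministic positive numbers with $u_i\ge\norm{U_i}_2^2$ and $v_j\ge\norm{V_j}_2^2$. The sampling has level $L$ if $p_{ij}\ge\min\{1,L(u_i+v_j)\}$ for all $i,j$.
\end{definition}

Leveraged sampling corresponds to $u_i=\mu_ir/n$ and $v_j=\nu_jr/n$. Level $L$ then costs at most $2Lnr$ entries in expectation. Uniform sampling corresponds to $u_i=v_j=\mu r/n$.

\begin{definition}[Weighted norms]
Set
\[
\norm{E}_{\rc}=\max\Big\{\max_i\frac{\norm{E_i}_2}{\sqrt{u_i}},\ \max_j\frac{\norm{E^j}_2}{\sqrt{v_j}}\Big\},\qquad
\norm{E}_+=\max\Big\{\norm E_{\rc},\ \max_{i,j}\frac{|E_{ij}|}{\sqrt{u_iv_j}}\Big\}.
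\]
The dual norm of $\norm\cdot_{\rc}$ is
\begin{equation}\label{dual}
\norm{H}_\diamond=\min_{H=H'+H''}\ \sum_i\sqrt{u_i}\,\norm{H'_i}_2+\sum_j\sqrt{v_j}\,\norm{(H'')^j}_2 .
\end{equation}
\end{definition}

For leveraged weights, $\norm\cdot_{\rc}$ and the entrywise maximum are the $\mu(\infty,2)$ and $\mu(\infty)$ norms of \cite{chen}.

\begin{definition}[Error of a prior]\label{def:prior}
Let $0\le\alpha<1$ and $\xi\ge0$. We call $\lambda\Phi$ an $(\alpha,\xi)$-prior if
\[
\lambda\Phi=UV^T+W+E,\qquad W\in\T^\perp,\quad\norm W\le\alpha,\quad\norm E_{\rc}\le\xi .
\]
It is flat if $E$ can be chosen with $\norm E_+\le\xi$. We write $\rho=\xi/(1-\alpha)$.
\end{definition}

The matrix $E$ need not lie in $\T$.

\subsection{Related Results}

The next two inequalities are needed only for Theorem~\ref{thm:fixed}.

\begin{proposition}[{\cite[Corollary 3.12 and Remark 3.13]{bvh}}]\label{prop:bvh}
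Let $S\in\R^{n\times n}$ have independent centered entries bounded by $b$. Suppose the variances in each row and each column sum to at most $\sigma^2$. Then $\Pr(\norm S\ge C\sigma+t)\le2n\,e^{-t^2/(Cb^2)}$ for $t\ge0$.
\end{proposition}

This is the cited bound applied to the symmetric dilation of $S$. Integrating it gives $(\E\norm S^\beta)^{1/\beta}\le C(\sigma+b\sqrt{\beta+\log n})$ for $\beta\ge2$.

\begin{proposition}[{\cite[Theorem 4.1]{pinelis}}]\label{prop:ros}
For independent centered Euclidean random vectors $x_j$ and $\beta\ge2$,
\[
\Big(\E\Big\lVert\sum_jx_j\Big\rVert_2^\beta\Big)^{1/\beta}
\le C\sqrt\beta\Big(\sum_j\E\norm{x_j}_2^2\Big)^{1/2}+C\beta\Big(\sum_j\E\norm{x_j}_2^\beta\Big)^{1/\beta}.
\]
\end{proposition}

\section{Performance Guarantees}\label{sec:main}

In the first theorem, the prior may be chosen after the sample is drawn.

\begin{theorem}[All priors at once]\label{thm:all}
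Fix $X^\star$, the weights, $\alpha$ and $\xi$. Suppose that
\begin{equation}\label{rate1}
p_{ij}\ge\min\{1,\ C(1+\rho^2)(u_i+v_j)\log n\}\qquad\text{for all }i,j.
\end{equation}
Then, with probability at least $1-n^{-10}$, $X^\star$ is the unique solution of \eqref{prog} for every $(\alpha,\xi)$-prior $\lambda\Phi$ simultaneously.
\end{theorem}

For one flat prior, the error adds to the logarithm instead of multiplying it.

\begin{theorem}[A fixed prior]\label{thm:fixed}
Let all weights be at least $1/n$, and let $\lambda\Phi$ be a deterministic flat $(\alpha,\xi)$-prior. Suppose that
\begin{equation}\label{rate2}
p_{ij}\ge\min\{1,\ C(\rho^2+\log n)(u_i+v_j)\}\qquad\text{for all }i,j.
\end{equation}
Then $X^\star$ is the unique solution of \eqref{prog} with probability at least $1-3n^{-10}$.
\end{theorem}

\begin{remark}[Comparison with \cite{zcl}]
Take leveraged weights, $W=(\lambda\Phi)^\perp$ and $E=\lambda\PT\Phi-UV^T$. For every $\alpha_2<1$, Theorems~\ref{thm:all} and~\ref{thm:fixed} ask for the levels
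\[
C\Big(1+\frac{\xi_2^2}{(1-\alpha_2)^2}\Big)\log n
\qquad\text{and}\qquad
C\Big(\frac{\max\{\xi_1,\xi_2\}^2}{(1-\alpha_2)^2}+\log n\Big),
\]
respectively. The first already implies the guarantee \eqref{old}. For the second, we raise any weight below $1/n$ to $1/n$, which at most doubles the bound $2Lnr$ on the sample size. For example, $\lambda\Phi=\sqrt{\log n}\,UV^T$ needs $O(nr\log n)$ entries by Theorem~\ref{thm:fixed}, whereas \eqref{old} asks for order $nr\log^3n$.
\end{remark}

\begin{remark}[No spectral condition]
Taking $W=0$ shows that every matrix $\lambda\Phi$ is a $(0,1+\norm{\lambda\Phi}_{\rc})$-prior. Thus level $C\log n$ handles all priors with $\norm{\lambda\Phi}_{\rc}\le1$. Under uniform sampling, these can have spectral norm as large as $\sqrt{\mu r}$.
\end{remark}

\begin{remark}[No prior information]
For $\lambda=0$ we may take $\rho=1$. This special case is the single-logarithm guarantee for the additive rule of \cite{chen} that was asked for in \cite[Section 1.4]{hariri2}.
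\end{remark}

The event in Theorem~\ref{thm:all} also controls noise and departures from low rank.

\begin{corollary}\label{cor:noise}
Let $X^\star$ have rank at least $r$. Define $\T$, the weights and the priors from a rank-$r$ truncated SVD $X_r=U\Sigma V^T$, and put $\tau=\norm{X^\star-X_r}_*$. Under \eqref{rate1}, the following holds with probability at least $1-n^{-10}$. For every $(\alpha,\xi)$-prior and all $Y,\varepsilon$ with $\norm{\mathcal R^{1/2}(Y-X^\star)}_F\le\varepsilon$, each minimizer $\hat X$ of $f$ subject to $\norm{\mathcal R^{1/2}(Y-X)}_F\le\varepsilon$ satisfies
\[
\norm{\hat X-X^\star}_\diamond\le C\varepsilon\Big(\sum_iu_i\Big)^{1/2}+\frac{2\tau}{1-\alpha}.
\]
If all weights are equal, then for each $0\le m<n$ there are sets $I,J$ of $m$ rows and $m$ columns such that
\[
\norm{(\hat X-X^\star)_{I^c\times J^c}}_F\le C\sqrt{\frac n{m+1}}\,\Big(\varepsilon+\frac{\tau}{(1-\alpha)\sqrt r}\Big).
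\]
\end{corollary}

At $m=0$ this has the factor $\sqrt n$ of Cand\`es and Plan \cite{cp}. The factor becomes a constant once any fixed fraction of the rows and columns is set aside. Kelner et al.\ \cite{kelner} measure error in this way for a different algorithm.

\section{Case Study: Prior Subspace Information}\label{sec:case}

Suppose that $\Phi=\tilde U\tilde V^T$, where $\tilde U$ and $\tilde V$ have orthonormal columns. In the symmetric case, \cite[Theorem 2]{zcl} requires $\lambda\sin^2\theta<15/16$, where $\theta$ is the largest principal angle. It reaches a single logarithm only for very small angles. Neither restriction is needed.

\begin{theorem}\label{thm:sub}
Suppose the sampling has level $C\log n$. With probability at least $1-n^{-10}$, $X^\star$ is the unique solution of \eqref{prog} for all $\lambda\in[0,1]$ and all $\Phi=\tilde U\tilde V^T$ such that $\norm{\tilde U_i}_2^2\le u_i$ and $\norm{\tilde V_j}_2^2\le v_j$ for all $i,j$.
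\end{theorem}

\begin{IEEEproof}
Both $UV^T$ and $\tilde U\tilde V^T$ have $\rc$ norm at most one. So $\lambda\Phi$ is a $(0,2)$-prior, and Theorem~\ref{thm:all} applies.
\end{IEEEproof}

\begin{remark}[Choice of $\lambda$ and $\Phi$]
With $O(\mu rn\log n)$ uniform samples, one may tune $\lambda$ and re-estimate the $r$-dimensional subspaces from the same data any number of times. Recovery stays exact as long as the estimates have coherence $O(\mu)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p_{ij}=p$ for all $i,j$.
\begin{enumerate}
\item[(a)] Let $r$ divide $n$, and let the columns of $U$ be the normalized indicators of $r$ disjoint blocks of size $n/r$. Take $X^\star=\Phi=UU^T$, all weights equal to $r/n$, and $\lambda\ne1$. Then $\lambda\Phi$ is a flat $(0,\rho)$-prior with $\rho=|\lambda-1|$. If
\[
p\le\min\Big\{\frac18,\ \frac{(\rho^2+\log n)r}{32n}\Big\},
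\]
then with probability at least $1-e^{-\sqrt n}$, $X^\star$ does not solve \eqref{prog}.
\item[(b)] Let $X^\star$ be any rank-$r$ matrix, let all weights equal $u$, and suppose that $z=nu\rho^2$ lies in $[16,n]$. If
\[
p\le\min\Big\{\frac12,\ \frac{\rho^2u\log z}{8}\Big\},
\]
then with probability at least $1-e^{-\sqrt n/8}$ there is an $(\alpha,\xi)$-prior for which $X^\star$ does not solve \eqref{prog}.
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{rate2} for every $\rho>0$, and it matches \eqref{rate1} for bounded $\rho>0$. Part (b) matches \eqref{rate1} whenever $z\ge n^c$ for a fixed $c>0$. Part (a) also shows that, for $\lambda\neq1$, even the exact singular subspaces cannot bring the worst-case rate below $nr\log n$.

\section{Conclusion}\label{sec:con}

For a fixed flat prior with error $\rho>0$, the worst-case sampling level of \eqref{prog} is of order $\rho^2+\log n$. Level $C(1+\rho^2)\log n$ handles all priors at once, flat or not. One gap remains in the uniform statement: when $\rho$ is large and $nu\rho^2=n^{o(1)}$, the coefficient of $\rho^2$ lies between $\log(nu\rho^2)$ and $\log n$. We have not optimized constants, and our lower bounds leave room for a good prior to help on particular matrices.

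\appendices

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:fixed} and Corollary \ref{cor:noise}}

Put $\gamma=\sqrt{\log n/L}$. We use two lemmas, proved in Appendices~\ref{app:nsp} and~\ref{app:fixed}.

\begin{lemma}[Null space property]\label{lem:nsp}
Suppose the sampling has level $L$ and $C_0\gamma\le1$. With probability at least $1-n^{-10}$, every $H\in\R^{n\times n}$ satisfies
\[
\norm H_\diamond\le C_0\gamma\norm{H^\perp}_*+C_0\norm{\mathcal R^{1/2}(H)}_\diamond .
\]
\end{lemma}

\begin{lemma}\label{lem:fixed}
Suppose all weights are at least $1/n$ and the sampling has level $L\ge C\log n$. Fix a matrix $E$. With probability at least $1-2n^{-10}$, every $H$ that vanishes on $\Omega$ satisfies
\[
|\ip EH|\le CL^{-1/2}\norm E_+\norm{H^\perp}_* .
\]
\end{lemma}

Let $H\ne0$ vanish on $\Omega$. On the event of Lemma~\ref{lem:nsp} we have $H^\perp\ne0$. For any $(\alpha,\xi)$-prior, \eqref{subg} gives
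\begin{equation}\label{gap}
f(X^\star+H)-f(X^\star)\ge\norm{H^\perp}_*-\ip{W+E}{H}\ge(1-\alpha)\norm{H^\perp}_*-\ip EH .
\end{equation}
Under \eqref{rate1} we may assume $C_0\gamma\max\{1,\rho\}\le1/2$. Then, for all such priors at once,
\[
\ip EH\le\xi\norm H_\diamond\le\tfrac12(1-\alpha)\norm{H^\perp}_* .
\]
So \eqref{gap} is positive, which proves Theorem~\ref{thm:all}. Under \eqref{rate2}, Lemma~\ref{lem:fixed} gives $\ip EH\le\frac12(1-\alpha)\norm{H^\perp}_*$ for the fixed $E$. This proves Theorem~\ref{thm:fixed}.

For the corollary, put $H=\hat X-X^\star$. By \eqref{subg},
\[
\norm{\hat X}_*\ge\norm{X^\star}_*-2\tau+\ip{UV^T}H+\norm{H^\perp}_* .
\]
Since $f(\hat X)\le f(X^\star)$, we get $\norm{H^\perp}_*\le\rho\norm H_\diamond+2\tau/(1-\alpha)$. Also $\norm{\mathcal R^{1/2}(H)}_\diamond\le2\varepsilon(\sum_iu_i)^{1/2}$, by \eqref{dual} and Cauchy--Schwarz. Inserting both bounds in Lemma~\ref{lem:nsp} gives the first claim.

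Now let all weights equal $u$, so that $u\ge r/n$. Take an optimal splitting $H=H'+H''$ in \eqref{dual}. Let $I$ index the $m$ largest rows of $H'$, and let $J$ index the $m$ largest columns of $H''$. Deleting the $m$ largest coordinates of a vector $x$ leaves Euclidean norm at most $\norm x_1/\sqrt{m+1}$. Hence $\norm{H_{I^c\times J^c}}_F\le\norm H_\diamond/\sqrt{u(m+1)}$, which gives the second claim. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:nsp}}\label{app:nsp}

We say that positive numbers $s_i,t_j$ \emph{dominate} $H$ if $H=AV^T+UB^T+PQ^T$ for some matrices with
\begin{equation}\label{dom}
\norm{A_i}_2\le\sqrt{u_i}\,s_i,\quad\norm{P_i}_2^2\le u_is_i,\quad
\norm{B_j}_2\le\sqrt{v_j}\,t_j,\quad\norm{Q_j}_2^2\le v_jt_j .
\end{equation}
The matrices $P,Q$ may have any common number of columns. Write $\Lambda=\sum_iu_is_i+\sum_jv_jt_j$. The following estimate is proved in Appendix~\ref{app:iso}.

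\begin{lemma}\label{lem:iso}
Suppose the sampling has level $L$. With probability at least $1-n^{-10}$, for every $H$ and all $s,t$ that dominate it,
\begin{equation}\label{iso}
\sum_{i,j}\frac{H_{ij}^2}{s_i+t_j}\le C_1\sum_{i,j}\frac{\delta_{ij}}{p_{ij}}\frac{H_{ij}^2}{s_i+t_j}+C_1\gamma^2\Lambda .
\end{equation}
\end{lemma}

Work on this event. Given $H$, put $F=\mathcal R^{1/2}(H)$. Choose optimal splittings $H=H'+H''$ and $F=F'+F''$ in \eqref{dual}. Then $H=AV^T+UB^T+M$, where
\[
A=H'V,\qquad B=(H'')^TU,\qquad M=H^\perp+P_UH'(I-P_V)+(I-P_U)H''P_V .
\]
Expanding $H'$ in rows gives $\norm{P_UH'}_*\le\sum_i\sqrt{u_i}\norm{H'_i}_2$. The analogous bound holds for the columns of $H''$. Therefore
\[
\sum_i\sqrt{u_i}\norm{A_i}_2+\sum_j\sqrt{v_j}\norm{B_j}_2\le\norm H_\diamond,\qquad
\norm M_*\le\norm{H^\perp}_*+\norm H_\diamond .
\]
Factor $M=PQ^T$ with $\norm P_F^2=\norm Q_F^2=\norm M_*$. For $\eta>0$ set
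\[
s_i=\frac{\norm{A_i}_2+\gamma^{-1}\norm{F'_i}_2}{\sqrt{u_i}}+\frac{\norm{P_i}_2^2+\eta}{u_i},\qquad
t_j=\frac{\norm{B_j}_2+\gamma^{-1}\norm{(F'')^j}_2}{\sqrt{v_j}}+\frac{\norm{Q_j}_2^2+\eta}{v_j}.
\]
These numbers dominate $H$, and
\begin{equation}\label{Lam}
\gamma^{-1}\norm F_\diamond\le\Lambda\le3\norm H_\diamond+2\norm{H^\perp}_*+\gamma^{-1}\norm F_\diamond+2n\eta .
\end{equation}
Moreover,
\[
\sum_{i,j}\frac{F_{ij}^2}{s_i+t_j}\le2\sum_i\frac{\norm{F'_i}_2^2}{s_i}+2\sum_j\frac{\norm{(F'')^j}_2^2}{t_j}\le2\gamma\norm F_\diamond\le2\gamma^2\Lambda .
\]
So the right side of \eqref{iso} is at most $3C_1\gamma^2\Lambda$.

If $\norm E_{\rc}\le1$, then $\sum_{i,j}E_{ij}^2(s_i+t_j)\le\Lambda$. Cauchy--Schwarz gives $\ip EH\le\sqrt{3C_1}\,\gamma\Lambda$. Taking the supremum over $E$ yields $\norm H_\diamond\le\sqrt{3C_1}\,\gamma\Lambda$. Insert \eqref{Lam} and let $\eta\to0$. With $C_0=6\sqrt{3C_1}$, the coefficient of $\norm H_\diamond$ on the right is at most $1/2$. Moving that term to the left proves the lemma. \hfill$\blacksquare$

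\section{Proof of Lemma \ref{lem:iso}}\label{app:iso}

We describe the large entries of $H$ by short words and then take a union bound over words. Put $k_0=\lceil\log_2n\rceil$.

\subsection{A Greedy Procedure}

Let $\Psi$ be continuous and strictly convex on a compact convex set $\mathcal C$. Let $\{\varphi_e\}$ be finitely many linear functionals. Suppose that, for some $\kappa>0$,
\begin{equation}\label{sc}
\frac{\Psi(y)+\Psi(y')}2-\Psi\Big(\frac{y+y'}2\Big)\ge\kappa\,\varphi_e(y-y')^2\qquad\text{for all $e$ and all }y,y'\in\mathcal C .
\end{equation}
A \emph{record} $(e,k,z)$, with $z$ an integer, stands for the constraint $|\varphi_e(y)-z2^{-k-1}|\le2^{-k-2}$. The \emph{current point} is the minimizer of $\Psi$ on $\mathcal C$ subject to all records made so far.

Given a target $x\in\mathcal C$, start with no records and run stages $k=1,\dots,k_0$. In stage $k$, while the current point $y$ has $|\varphi_e(x-y)|>2^{-k}$ for some $e$, add the record $(e,k,z)$, where $z$ is an integer nearest to $2^{k+1}\varphi_e(x)$. The target satisfies every record.

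\begin{lemma}\label{lem:greedy}
The procedure terminates. If $m_k$ records have been made by the end of stage $k$, then
\[
\sum_{k=1}^{k_0}4^{-k}m_k\le\frac3\kappa\Big(\max_{\mathcal C}\Psi-\min_{\mathcal C}\Psi\Big).
\]
\end{lemma}

\begin{IEEEproof}
Suppose a record $(e,k,z)$ moves the current point from $y$ to $y'$. Both $x$ and $y'$ satisfy it, so $|\varphi_e(x-y')|\le2^{-k-1}$. Hence $|\varphi_e(y-y')|>2^{-k-1}$. The midpoint of $y$ and $y'$ satisfies the earlier records, so its potential is at least $\Psi(y)$. By \eqref{sc}, $\Psi(y')-\Psi(y)\ge\kappa4^{-k}/2$. This record contributes at most $\frac43\,4^{-k}$ to the sum. Adding over all records proves both claims.
\end{IEEEproof}

The next potential handles rows and columns of unequal sizes.

\begin{lemma}\label{lem:pot}
Let $D=\diag(d_a)$ be positive definite, and put
\[
\mathcal C=\{K\succeq0:K_{aa}\le d_a\text{ for all }a\},\qquad\Psi(K)=-\tr\big[(D^{1/2}KD^{1/2})^{1/2}\big].
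\]
Then $-\tr D\le\Psi\le0$ on $\mathcal C$. For all $K,K'\in\mathcal C$ and all indices $a,b$,
\[
\frac{\Psi(K)+\Psi(K')}2-\Psi\Big(\frac{K+K'}2\Big)\ge\frac{(K_{ab}-K'_{ab})^2}{16(d_a+d_b)}.
\]
In particular, $\Psi$ is strictly convex on $\mathcal C$.
\end{lemma}

\begin{IEEEproof}
By continuity we may take $K,K'$ positive definite. Let
\[
X=(D^{1/2}KD^{1/2})^{1/2},\qquad Y=(D^{1/2}K'D^{1/2})^{1/2},\qquad Z=\big((X^2+Y^2)/2\big)^{1/2}.
\]
Column $a$ of each of these matrices has norm at most $d_a$. This gives the range of $\Psi$.

Put $S=(X+Y)/2$, $\Delta=(X-Y)/2$ and $h=\norm{Z^{-1/2}\Delta}_F$. The left side of the claimed inequality is $\tr Z-\tr S$. Since $Z^2=S^2+\Delta^2$,
\[
2(\tr Z-\tr S)=\norm{Z^{-1/2}(Z-S)}_F^2+h^2\ge h^2 .
\]
On the other hand,
\[
|(\Delta S)_{ab}|\le\norm{Z^{1/2}e_a}_2\;h\;\norm{Se_b}_2\le\sqrt{d_a}\,d_b\,h .
\]
Since $D^{1/2}(K-K')D^{1/2}=2(\Delta S+S\Delta)$, we obtain $|K_{ab}-K'_{ab}|\le2(\sqrt{d_a}+\sqrt{d_b})h$. The square of this bound is at most $8(d_a+d_b)h^2$.
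\end{IEEEproof}

\subsection{Encoding the Large Entries}

Domination and \eqref{iso} are both preserved when $H,s,t$ are multiplied by a common positive number. So we may first assume $\Lambda=1$. Next, increase each $s_i$ and $t_j$ by a factor of at most $4$, so that
\[
d_i=u_is_i,\qquad d_{n+j}=v_jt_j
\]
belong to $\{1,4^{-1},4^{-2},\dots\}$. This preserves domination and costs a factor of at most $4$ in $C_1$. From now on, $d_a\le1$ and $\sum_ad_a\le4$. Define
\[
w_{ij}=\sqrt{(u_i+v_j)(s_i+t_j)},\qquad g_{ij}=|H_{ij}|/w_{ij}.
\]
By \eqref{dom}, $|H_{ij}|\le2\sqrt{u_iv_j}\,(s_i+t_j)$. Therefore
\begin{equation}\label{gb}
g_{ij}^2\le\frac{4u_iv_j}{u_i+v_j}(s_i+t_j)\le4(d_i+d_{n+j})\le8 .
\end{equation}

\begin{lemma}\label{lem:code}
There is an alphabet of at most $n^9$ symbols with the following property. For every such $(H,s,t)$ and every $1\le k\le k_0$, there are a word of length $m_k$ and a set $\Gamma_k$ such that
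\begin{equation}\label{sand}
\{(i,j):g_{ij}\ge8\cdot2^{-k}\}\subseteq\Gamma_k\subseteq\{(i,j):g_{ij}\ge2^{-k}\},\qquad\sum_k4^{-k}m_k\le244 .
\end{equation}
The set $\Gamma_k$ is determined by $k$, the word, and the fixed data $U,V,u,v$.
\end{lemma}

\begin{IEEEproof}
\emph{1) The approximation.} Run the greedy procedure separately on the following targets.
\begin{itemize}
\item For each row $i$, take the target $A_i/\sqrt{s_i}$ in the ball $\{y\in\R^r:\norm y_2^2\le d_i\}$. Use $\Psi(y)=\norm y_2^2$, $\varphi_j(y)=\ip y{V_j}/\sqrt{v_j}$ and $\kappa=1/4$.
\item For each column $j$, do the same with the target $B_j/\sqrt{t_j}$, squared radius $d_{n+j}$, and $\varphi_i(y)=\ip y{U_i}/\sqrt{u_i}$.
\item Take as target the $2n\times2n$ Gram matrix $K^\star$ of the rows of $P$ followed by the rows of $Q$. Use the set and potential of Lemma~\ref{lem:pot}, with $\varphi_{ij}(K)=K_{i,n+j}/\sqrt{d_i+d_{n+j}}$ and $\kappa=1/16$.
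\end{itemize}
By \eqref{dom}, each target lies in its set. In the formula
\[
H_{ij}=\ip{A_i}{V_j}+\ip{U_i}{B_j}+K^\star_{i,n+j},
\]
replace each target by the current point at the end of stage $k$. The resulting matrix $H^{(k)}$ satisfies
\begin{equation}\label{err}
|H_{ij}-H^{(k)}_{ij}|\le2^{-k}\big(\sqrt{s_iv_j}+\sqrt{t_ju_i}+\sqrt{u_is_i+v_jt_j}\big)\le2\cdot2^{-k}w_{ij}.
\end{equation}
The last step holds because the squares of the three roots add up to $w_{ij}^2$.

\emph{2) The word.} Call an index $a$ \emph{active} at stage $k$ if $d_a>4^{-k}$. The $k$th word lists the pairs $(a,d_a)$ for active $a$. It also lists all records made up to the end of stage $k$, each tagged with its run.

All the functionals are bounded by $1$ on their sets, so every record has $|z|\le2^{k_0+1}\le4n$. Since $k_0\le n$, the number of possible symbols is at most $2n^2+3n^3(8n+1)\le n^9$.

The lists of active indices contribute at most $\frac13\sum_ad_a$ to $\sum_k4^{-k}m_k$. By Lemma~\ref{lem:greedy}, the row and column runs contribute at most $12\sum_ad_a$, and the matrix run at most $48\sum_ad_a$. The total is at most $244$.

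\emph{3) The word determines $H^{(k)}$.} This needs proof, because the word omits the inactive $d_a$.

A row or column run starts at $y=0$, and its functionals are at most $\sqrt{d_a}$ in absolute value. If $a$ is inactive at stage $k$, that run has made no record and its current point is still $0$. If $a$ is active, the word gives $d_a$, hence the scale $s_i$ or $t_j$. It also gives all the constraints that define the current point.

In the matrix run, we claim that every record involves only indices that are active at its stage. Suppose this holds so far, and let $a$ be inactive at the present stage $k$. Then $a$ occurs in no record. Conjugation by the diagonal matrix that changes the sign of coordinate $a$ preserves $\mathcal C$, $\Psi$ and all records. By uniqueness of the minimizer, the current point $K$ has $K_{ab}=0$ for all $b\ne a$. So if $i$ or $n+j$ is inactive,
\[
|\varphi_{ij}(K^\star-K)|=|\varphi_{ij}(K^\star)|\le\sqrt{\min\{d_i,d_{n+j}\}}\le2^{-k},
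\]
and this pair is not selected. The claim follows by induction.

At the end of stage $k$, the off-diagonal entries of $K$ therefore vanish outside the active block. On such matrices, both $\Psi$ and the constraints separate over the active and inactive blocks. So the active block is the unique solution of the same minimization problem on the active indices alone. The word specifies that problem.

\emph{4) The set.} Define $w^{(k)}_{ij}$ in the same way as $w_{ij}$, with $s_i$ and $t_j$ replaced by $\max\{d_i,4^{-k}\}/u_i$ and $\max\{d_{n+j},4^{-k}\}/v_j$. The word determines $w^{(k)}$, and $w^{(k)}_{ij}\ge w_{ij}$. Put
\[
\Gamma_k=\{(i,j):|H^{(k)}_{ij}|\ge3\cdot2^{-k}w^{(k)}_{ij}\}.
\]
The second inclusion in \eqref{sand} follows from \eqref{err}. For the first, let $g_{ij}\ge8\cdot2^{-k}$. Then \eqref{gb} gives $4^{-k}(1/u_i+1/v_j)\le(s_i+t_j)/16$, so $w^{(k)}_{ij}\le2w_{ij}$. By \eqref{err}, $|H^{(k)}_{ij}|\ge6\cdot2^{-k}w_{ij}$. Hence $(i,j)\in\Gamma_k$.
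\end{IEEEproof}

\subsection{The Union Bound}

Put $c_{ij}=u_i+v_j$ and $\mathcal F=\{(i,j):Lc_{ij}<1\}$. Outside $\mathcal F$ we have $\delta_{ij}=p_{ij}=1$, so those terms appear on both sides of \eqref{iso}.

On $\mathcal F$, the variables $Lc_{ij}\delta_{ij}/p_{ij}$ are independent, lie in $[0,1]$, and have means $Lc_{ij}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, any such variable $x$ satisfies $\E e^{-x}\le e^{-\E x/2}$. By Markov's inequality, a fixed set $\Gamma$ satisfies
\begin{equation}\label{cher}
\sum_{\Gamma\cap\mathcal F}c_{ij}\le2\sum_{\Gamma\cap\mathcal F}\frac{\delta_{ij}}{p_{ij}}c_{ij}+\frac{2y}L
\end{equation}
except with probability $e^{-y}$.

Apply this to the set determined by each $k$ and each word that can occur. For words of length $m$, take $y=12(m+1)\log n$. The total failure probability is at most
\[
n\sum_{m\ge0}n^{9m}\,n^{-12(m+1)}\le n^{-10}.
\]
The resulting event does not depend on $(H,s,t)$.

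By \eqref{gb} and \eqref{sand}, every entry satisfies
\[
g_{ij}^2\le256\sum_k4^{-k}\mathbf 1_{\Gamma_k}(i,j)+\frac{64}{n^2},\qquad
\sum_k4^{-k}\mathbf 1_{\Gamma_k}(i,j)\le\frac43g_{ij}^2 .
\]
For the first bound, use the least $k\le k_0$ with $g_{ij}\ge8\cdot2^{-k}$, if there is one. Multiply the first bound by $c_{ij}$ and sum over $\mathcal F$, noting that $\sum_{\mathcal F}c_{ij}\le n^2/L$. Then apply \eqref{cher} and the second bound. This gives
\[
\sum_{\mathcal F}c_{ij}g_{ij}^2\le C\sum_{\mathcal F}\frac{\delta_{ij}}{p_{ij}}c_{ij}g_{ij}^2+\frac{C\log n}L\sum_k4^{-k}(m_k+1)+\frac{64}L .
\]
The last two terms are at most $C\gamma^2$ by \eqref{sand}. Since $c_{ij}g_{ij}^2=H_{ij}^2/(s_i+t_j)$, this proves \eqref{iso}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

We expand $\ip EH$ to about $\log\log n$ terms and bound the remainder by Lemma~\ref{lem:nsp}. As in \cite{yan}, term $k$ is analyzed with $k$ batches, a moment of order $(\log n)/k$, and a norm built from rows, columns and entries. Here we condition on the set $\Omega$, which removes repeated draws. Proposition~\ref{prop:bvh} then applies and saves a factor $\sqrt{\log n}$.

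We begin with some reductions. Thinning $\Omega$ only enlarges the set of matrices $H$, so assume $p_{ij}=\min\{1,L(u_i+v_j)\}$. Normalize so that $\norm E_+\le1$. Set $E_{ij}=0$ wherever $p_{ij}=1$, which does not change $\ip EH$. We may then lower every weight above $1$ to $1$ without changing $p_{ij}$ or losing $\norm E_+\le1$. Thus all weights lie in $[1/n,1]$. We may also assume $n\ge16$, since otherwise every entry is observed. Put $k_1=\lceil\log\log n\rceil$.

\emph{1) The expansion.} For a random set $\omega$ with independent inclusions of probabilities $q_{ij}$, let $\D_\omega$ multiply entry $(i,j)$ by $1-\mathbf 1_\omega(i,j)/q_{ij}$. Let $m=k_1!$. Realize $\Omega$ as the union of independent sets $\omega_1,\dots,\omega_m$, each with inclusion probabilities $1-(1-p_{ij})^{1/m}$. For $k\le k_1$ define
\[
Z_k=\E\big[\D_{\omega_k}\PT\D_{\omega_{k-1}}\cdots\PT\D_{\omega_1}E\ \big|\ \Omega\big].
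\]
The operator $\D_{\omega_k}$ does not change entries outside $\Omega$. Hence, outside $\Omega$, we have $Z_1=E$ and $Z_k=\PT Z_{k-1}$. If $H$ vanishes on $\Omega$, it follows that
\begin{equation}\label{exp}
\ip EH=\sum_{k=1}^{k_1}\ip{Z_k}{H^\perp}+\ip{\PT Z_{k_1}}H .
\end{equation}

Fix $k$. Divide the $m$ sets into $k$ equal groups, with $\omega_t$ in group $t$ for $t\le k$. Let $\Omega_t$ be the union of group $t$. The groups are independent, and $\E[\D_{\omega_t}\mid\Omega_t]=\D_{\Omega_t}$. Conditioning first on $\Omega_1,\dots,\Omega_k$ therefore gives
\begin{equation}\label{batch}
Z_k=\E\big[\D_{\Omega_k}\PT\D_{\Omega_{k-1}}\cdots\PT\D_{\Omega_1}E\ \big|\ \Omega\big].
\end{equation}
Each $\Omega_t$ has inclusion probabilities $q_{ij}=1-(1-p_{ij})^{1/k}$. So either $q_{ij}=1$ or $q_{ij}\ge\ell(u_i+v_j)$, where $\ell=L/k$.

\emph{2) One batch.} Put $\beta=16(\log n)/k$. Then $2\le\beta\le\ell$, $\beta/\ell=16\gamma^2$ and $n^{2/\beta}=e^{k/8}$. Define a norm $\N$ by
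\[
\N(G)^\beta=\sum_iu_i^{1-\beta/2}\norm{G_i}_2^\beta+\sum_jv_j^{1-\beta/2}\norm{G^j}_2^\beta+\sum_{i,j}(u_iv_j)^{1-\beta/2}|G_{ij}|^\beta .
\]
Because the weights lie in $[1/n,1]$,
\begin{equation}\label{cmp}
e^{-k/8}\norm G_+\le\N(G)\le2e^{k/8}\norm G_+ .
\end{equation}

Fix $G$ and put $S=\D_{\Omega_t}G$. The entries of $S$ are independent, centered, and bounded by $\norm G_+/\ell$. For $x\ge2$ they satisfy
\begin{equation}\label{mom}
\E|S_{ij}|^x\le|G_{ij}|^x\big(\ell(u_i+v_j)\big)^{1-x}.
\end{equation}
In particular, the variances in each row and column sum to at most $\norm G_+^2/\ell$. Proposition~\ref{prop:bvh} and \eqref{cmp} give
\begin{equation}\label{spec}
(\E\norm S^\beta)^{1/\beta}\le C\Big(\frac1{\sqrt\ell}+\frac{\sqrt{\log n}}\ell\Big)\norm G_+\le\frac{Cke^{k/8}}{\sqrt L}\,\N(G).
\end{equation}

Let $a_i=\norm{(SV)_i}_2/\sqrt{u_i}$ and $b_j=\norm{U^TS^j}_2/\sqrt{v_j}$. Apply Proposition~\ref{prop:ros} to $\sum_jS_{ij}V_j$, using \eqref{mom} and $\norm{V_j}_2^2\le v_j$. We get
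\[
\E\,u_ia_i^\beta\le C^\beta\Big[(\beta/\ell)^{\beta/2}u_i^{1-\beta/2}\norm{G_i}_2^\beta+\beta^\beta\ell^{1-\beta}\sum_j(u_iv_j)^{1-\beta/2}|G_{ij}|^\beta\Big].
\]
Here $\beta^\beta\ell^{1-\beta}=\beta(\beta/\ell)^{\beta-1}\le2^\beta(\beta/\ell)^{\beta/2}$. Summing over $i$, and treating the columns in the same way, yields
\begin{equation}\label{rows}
\E\Big[\sum_iu_ia_i^\beta+\sum_jv_jb_j^\beta\Big]\le\big(C\gamma\,\N(G)\big)^\beta .
\end{equation}

The matrix $SP_V$ has row norms $a_i\sqrt{u_i}$, entries at most $a_i\sqrt{u_iv_j}$ in absolute value, and column norms at most $\norm S\sqrt{v_j}$. In particular,
\[
\sum_j(u_iv_j)^{1-\beta/2}|(SP_V)_{ij}|^\beta\le a_i^{\beta-2}\sum_j(SP_V)_{ij}^2=u_ia_i^\beta .
\]
Hence $\N(SP_V)^\beta\le2\sum_iu_ia_i^\beta+n\norm S^\beta$. The symmetric bound holds for $P_US$, and $\norm{P_USP_V}_+\le\norm S$. Combining these facts with \eqref{cmp}, \eqref{spec} and \eqref{rows},
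\begin{equation}\label{contr}
\big(\E\,\N(\PT S)^\beta\big)^{1/\beta}\le C\Big(\gamma+\frac{ke^{k/4}}{\sqrt L}\Big)\N(G)\le e^{-2}\,\N(G).
\end{equation}
The last step uses $ke^{k/4}\le C\sqrt{\log n}$ for $k\le k_1$, and that $L/\log n$ exceeds a large constant.

\emph{3) Summation.} Apply \eqref{contr} and \eqref{spec} successively to the independent batches in \eqref{batch}. Conditional Jensen's inequality and \eqref{cmp} give
\[
(\E\norm{Z_k}^\beta)^{1/\beta}\le Cke^{-7k/4}L^{-1/2},\qquad
(\E\norm{\PT Z_k}_+^\beta)^{1/\beta}\le2e^{-7k/4}.
\]
By Markov's inequality, each of these norms exceeds $e^k$ times its bound with probability at most $e^{-k\beta}=n^{-16}$. So, except with probability $(k_1+1)n^{-16}\le n^{-10}$,
\[
\sum_{k\le k_1}\norm{Z_k}\le CL^{-1/2},\qquad\norm{\PT Z_{k_1}}_{\rc}\le\frac2{\sqrt{\log n}} .
\]
On the event of Lemma~\ref{lem:nsp}, the last term of \eqref{exp} is then at most $2C_0L^{-1/2}\norm{H^\perp}_*$ in absolute value. That lemma bounds $\norm H_\diamond$ for all $H$, so it does not matter that $Z_{k_1}$ depends on $\Omega$. Inserting both bounds in \eqref{exp} proves the lemma. \hfill$\blacksquare$

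\section{Proof of Theorem \ref{thm:lower}}

The derivative of $f$ at $X^\star$ in direction $H$ is $\norm{H^\perp}_*-\ip{W+E}H$. It suffices to find an $H$ that vanishes on $\Omega$ and makes this negative. We use $1-p\ge e^{-2p}$ for $p\le1/2$.

(a) The argument extends the missed-row example of \cite{ct}. Here $W=0$ and $E=(\lambda-1)UU^T$, so $\norm E_+=\rho$. Put $m=n/r$. For a row $i$, let $J$ be its block, let $J'\subseteq J$ be the columns of $J$ observed in row $i$, and put $x=|J'|$. Take
\[
H=\operatorname{sign}(\lambda-1)\,e_i\mathbf 1_{J\setminus J'}^T .
\]
Since $e_i\mathbf 1_J^T\in\T$, we have $\norm{H^\perp}_*\le\sqrt x$. So the derivative is at most $\sqrt x-\rho(1-x/m)$.

If $\rho^2\le\log n$, then $pm\le(\log n)/16$, and $x=0$ with probability at least $n^{-1/8}$. If $\rho^2>\log n$, then $pm<\rho^2/16$. By Markov's inequality, $x\le4pm$ with probability at least $3/4$, and then $\sqrt x<\rho/2$ and $x\le m/2$. In both cases the derivative is negative with probability at least $n^{-1/2}$. The $n$ rows are independent, which proves (a).

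(b) Put $k=\lfloor n/z\rfloor+1\le2n/z$, and fix a set $J$ of $k$ columns. Each row has no observation in $J$ with probability $(1-p)^k\ge z^{-1/2}$. The expected number of such rows is at least $n/\sqrt z\ge\max\{2k,\sqrt n\}$. By the Chernoff bound, with probability at least $1-e^{-\sqrt n/8}$ there is a set $I$ of $k$ such rows. Take
\[
H=k^{-1}\mathbf 1_I\mathbf 1_J^T,\qquad E=\xi\sqrt{u/k}\;\mathbf 1_I\mathbf 1_J^T,
\]
and let $W$ be $\alpha$ times the polar factor of $H^\perp$. Then $UV^T+W+E$ is an $(\alpha,\xi)$-prior, and $\norm{H^\perp}_*\le1$. The derivative equals
\[
(1-\alpha)\norm{H^\perp}_*-\xi\sqrt{uk}\le(1-\alpha)\big(1-\sqrt{zk/n}\big)<0 .
\]
This proves (b). \hfill$\blacksquare$

\end{document}
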